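\documentclass[english]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{label=(\roman*),itemsep=0em}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand\R{\mathbb R}
\newcommand\PP{\mathbb P}
\newcommand\E{\mathbb E}
\newcommand\HH{\mathcal H}
\newcommand\VV{\mathcal V}
\newcommand\KK{\mathcal K}
\newcommand\RR{\mathcal R}
\newcommand\FF{\mathcal F}
\newcommand\MM{\mathcal M_0(Q)}
\newcommand\Uad{U_{\mathrm{ad}}}
\newcommand\dd{\,\mathrm d}
\newcommand\dual[2]{\langle #1,#2\rangle}

\begin{document}
\title{Generalized derivatives for the parabolic obstacle problem and relaxed Dirichlet problems on moving domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the Bouligand generalized differential of the solution operator of the parabolic obstacle problem. The result holds in every dimension, at every control and for every quasi-continuous obstacle, with controls in $L^2(0,T;H^{-1})$ or in $L^2$. To prove it, we extend the Dal Maso--Mosco theory to the heat equation on arbitrary non-cylindrical domains. The limits of such Dirichlet problems are exactly the heat equations with a measure potential that vanishes on polar sets. Their solutions may jump in time. The generalized derivatives are those limits whose measure is zero on the inactive set and infinite on the strictly active set. As an application, we obtain a necessary optimality condition for optimal control with control constraints.

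\medskip\noindent\textbf{MSC:} 49J52, 49K40, 35K85, 35B27, 60J45
\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^d$, $d\ge1$, be bounded and open. We set $Q:=(0,T)\times\Omega$ and $\HH:=\partial_t-\Delta$, and we study the parabolic obstacle problem
\begin{equation}\label{eq:obstacle}
y\ge\psi,\qquad \xi:=\HH y-u\ge0,\qquad (y-\psi)\,\xi=0\qquad\text{in }Q
\end{equation}
with zero initial and boundary values. Its solution operator $S\colon u\mapsto y$ is Lipschitz continuous from $\VV^\star$ to $\VV:=L^2(0,T;H_0^1(\Omega))$. Our aim is to compute the generalized differential $\partial_B^{sw}S(u)$. It consists of all limits, in the weak operator topology, of G\^ateaux derivatives $S'(u_n)$ with $u_n\to u$.

For the elliptic obstacle problem, this was done by Rauls and Wachsmuth \cite[Theorem~5.6]{RW} for controls in $H^{-1}(\Omega)$, under continuity assumptions on the state and the obstacle. Their proof rests on the theorem of Dal Maso and Mosco \cite{DMM}, by which the limits of Dirichlet problems on arbitrary subsets of $\Omega$ are the problems $-\Delta v+\mu v=f$ with a capacitary measure $\mu$.

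A G\^ateaux derivative of \eqref{eq:obstacle} solves the heat equation on the inactive set, and this set can vary arbitrarily in time. We therefore first need to know all limits of Dirichlet problems on subsets of $Q$. Our first main result (Theorems~\ref{thm:compact} and~\ref{thm:density}) says that every sequence of such problems has a convergent subsequence, and that the limits are exactly the problems
\begin{equation}\label{eq:relaxed}
\partial_tv-\Delta v+\hat v\,\mu=f .
\end{equation}
Here $\mu$ is a possibly infinite measure on $Q$ which vanishes on polar sets. In contrast to the elliptic case, $v$ need not be quasi-continuous, and $\mu$ may charge the set on which $v$ jumps. The symbol $\hat v$ denotes the value \emph{after} the jump. For example, $\mu=\delta_{t_0}\otimes q\dd x$ gives the condition $v(t_0+)=v(t_0-)/(1+q)$.

Let $L_\mu$ be the solution operator of \eqref{eq:relaxed}. Our second main result (Theorem~\ref{thm:main}) is the formula
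\begin{equation}\label{eq:main}
\partial_B^{sw}S(u)=\{L_\mu \mid \mu(I(u))=0\text{ and }\mu=+\infty\text{ on }A_s(u)\},
\end{equation}
where $I(u)$ is the inactive set and $A_s(u)$ is the strictly active set. No regularity of the state or of the contact set is assumed. The formula holds for every separable control space that is dense in $\VV^\star$. This includes $L^2(Q)$, whose elliptic counterpart was left open in \cite[Section~7]{RW}. We also show that every local minimizer of a control-constrained optimal control problem for \eqref{eq:obstacle} satisfies the stationarity system associated with \eqref{eq:main}.

We now describe related work. Christof \cite{C} proved the directional differentiability of $S$ by pointwise convexity and observed that the derivatives can jump in time. The bilateral case is treated in \cite{BC}. Generalized derivatives of elliptic problems are studied in \cite{CCMW,RW,RU,AW}, and they serve as Newton derivatives in \cite{CW}. Relaxed parabolic Dirichlet problems are understood for cylinders $(0,T)\times\Omega_n$, where the elliptic theory applies; see, e.g., \cite{CJCD}. To our knowledge, neither the limits on general space-time sets nor the generalized differential of \eqref{eq:obstacle} have been characterized before.

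The elliptic proofs use $\Gamma$-convergence of energies and truncation in the state space. Neither is available here, and we work along Brownian paths instead. The link between $\gamma$-convergence and randomized stopping times is due to Baxter, Dal Maso and Mosco \cite{BDM}; see also \cite{BaCh,St}. The parametrization of relaxed problems by a convex set of torsion functions is taken from Dal Maso and Garroni \cite{DMG}. The main new observation is that, in the parabolic version of this convex set, every face is a point or has infinite dimension. An argument of Lindenstrauss \cite{L} then shows that every closed face is the closure of its extreme points. The subdifferential of the convex function $u\mapsto\int_QS(u)$ is such a face, and this leads to \eqref{eq:main} without any construction of perforated domains.

Section~\ref{sec:prelim} collects known results. The relaxed problems are developed in Section~\ref{sec:measures}. Section~\ref{sec:diff} identifies the points of differentiability of $S$, and Section~\ref{sec:main} proves \eqref{eq:main}. Optimal control is addressed in Section~\ref{sec:control}.

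\section{Notation and known results}\label{sec:prelim}

The norm of $\VV$ is $\|\nabla v\|_{L^2(Q)}$. For $u\in\VV^\star$, let $Gu\in\VV$ be the solution of $\HH v=u$, $v(0)=0$. The Green function of $Q$ is also denoted by $G$, and $G\lambda(z):=\int G(z,z')\,\lambda(\mathrm dz')$ is the potential of a measure $\lambda$. We write $\HH^\star=-\partial_t-\Delta$ and use the conventions $1/0=\infty$ and $0\cdot\infty=0$.

\subsection{Parabolic potential theory}

For $z=(t,x)\in Q$, let $\PP_z$ be the law of $Z_s=(t-s,x+\sqrt2B_s)$, where $B$ is a Brownian motion. The path is killed at its exit time $\zeta<T$ from $Q$, and $f(Z_s):=0$ for $s\ge\zeta$ and every function $f$. Note that $Z$ runs backwards in physical time. With $P_rf(z):=\E_zf(Z_r)$ we have $Gf=\int_0^TP_rf\dd r$. We denote the shifts by $\theta_r$ and the augmented filtration by $(\FF_s)$. All martingales of this filtration are continuous.

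Unless stated otherwise, ``a.s.'' and $\E$ refer to the finite measure $\PP:=\int_Q\PP_z\dd z$. For $\Phi\ge0$, the Markov property gives
\begin{equation}\label{eq:shift}
\E[1_{\{r<\zeta\}}\,\Phi\circ\theta_r]\le\E[\Phi].
\end{equation}
Hence a property which holds a.s.\ also holds a.s.\ for all the paths $\theta_r\omega$ with rational $r<\zeta$. We refer to this argument as \emph{shifting}.

\begin{definition}
A Borel set $B\subset Q$ is \emph{polar} if a.s.\ $Z$ never visits $B$. It is \emph{quasi-open} if $\{s\mid Z_s\in B\}$ is a.s.\ open in $[0,\zeta)$. A Borel function $f$ is \emph{quasi-continuous} if $s\mapsto f(Z_s)$ is a.s.\ continuous on $[0,\zeta)$.
\end{definition}

The polar sets are the sets of zero thermal capacity. We write ``q.e.'', $\subset_q$ and $=_q$ for relations that hold up to a polar set. A set $\{t_0\}\times B$ is polar if and only if $B$ is a Lebesgue null set. In particular, points are polar.

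\begin{lemma}\label{lem:known}
\begin{enumerate}
\item Let $e\in L^1(Q)$ satisfy $e\ge0$ and $\lambda:=\HH e\ge0$ in the sense of distributions. Then $e$ has a unique supercaloric representative. It satisfies $P_re\uparrow e$ as $r\downarrow0$, and $e(Z)$ is a right-continuous supermartingale with left limits. If $\E\sup_se(Z_s)<\infty$ and a.s.\ $e(Z_s)\to0$ as $s\uparrow\zeta$, then $e=G\lambda$ and $\lambda$ vanishes on polar sets. Every bounded potential has these properties.
\item Every compact set which is not polar carries a measure $\lambda\neq0$ with $G\lambda\le1$.
\item If $G\lambda$ is bounded, there is a unique adapted random measure $\kappa^\lambda$ on $(0,\zeta)$ which is additive, i.e., $\kappa^\lambda\circ\theta_r=\kappa^\lambda(r+\cdot)$, and satisfies
\begin{equation}\label{eq:revuz}
\E_z\int f(Z_s)\,\kappa^\lambda(\mathrm ds)=G(f\lambda)(z)\qquad\text{for all $z\in Q$ and Borel }f\ge0.
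\end{equation}
There is a bounded Borel function $j_\lambda\ge0$ such that, $\PP_z$-a.s.\ for every $z$, we have $\kappa^\lambda(\{s\})=j_\lambda(Z_s)$ for all $s>0$.
\end{enumerate}
\end{lemma}

For (i) and (ii), see \cite[Chapters~1.XVII, 1.XVIII, 2.IX]{D} and \cite[Chapter~VI]{BG}. For (iii), see \cite[IV.4.22, VI.3.1]{BG}; the description of the atoms is in \cite{R} and \cite[Section~16]{GS}.

We write $\kappa^\lambda_s:=\kappa^\lambda((0,s])$. By additivity and \eqref{eq:revuz}, $G\lambda(Z_s)+\kappa_s^\lambda$ is a martingale. By uniqueness, $\kappa^{f\lambda}=f(Z)\,\kappa^\lambda$ for bounded $f\ge0$. Since $\int_QG(z,z')\dd z>0$ for all $z'$, we also have
\begin{equation}\label{eq:null}
\lambda(B)=0\quad\Longleftrightarrow\quad\kappa^\lambda(\{s\mid Z_s\in B\})=0\ \text{ a.s.}
\end{equation}

Let $\mathcal P$ be the space of differences $v=G\lambda_1-G\lambda_2$ of bounded potentials. For such $v$ we put $\hat v:=v+j_{\lambda_1}-j_{\lambda_2}$. As martingales are continuous,
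\begin{equation}\label{eq:hat}
\hat v(Z_s)=\lim_{r\uparrow s}v(Z_r)\qquad\text{for all }s\in(0,\zeta)\text{ a.s.}
\end{equation}
Thus $\hat v$ is determined q.e., and it is the limit of $v$ from the physical future. A path has only countably many jumps, so $\hat v=v$ a.e.

\begin{lemma}\label{lem:qc}
For $u\in\VV^\star$, the function $Gu$ has a quasi-continuous representative. It satisfies $Gu(Z_s)\to0$ as $s\uparrow\zeta$ a.s., and $\E\sup_s|Gu(Z_s)|^2\le C\|u\|_{\VV^\star}^2$.
\end{lemma}
\begin{proof}
First let $u=\operatorname{div}b$ with $b\in C_c^\infty(Q)^d$, and put $\eta_s:=\int_0^su(Z_r)\dd r$. Then $Gu(Z_s)=\E[\eta_\zeta\mid\FF_s]-\eta_s$ is continuous on $[0,T]$. Moreover, $2\eta$ is the difference of the backward and the forward It\^o integral of $b$ along the path, see \cite{LZ}. Brownian motion is reversible under Lebesgue measure, so Doob's inequality gives $\E\sup_s|\eta_s|^2\le C\|b\|_{L^2}^2$. The same bound follows for $Gu(Z)$. A general $u$ equals $\operatorname{div}b$ with $\|b\|_{L^2}=\|u\|_{\VV^\star}$, and we approximate $b$ by a rapidly convergent sequence of test functions.
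\end{proof}

\begin{lemma}\label{lem:support}
Let $\xi$ be a measure which vanishes on polar sets. Among the quasi-open sets $O$ with $\xi(O)=0$ there is a largest one, up to polar sets. We call its complement the \emph{quasi-support} of $\xi$.
\end{lemma}
\begin{proof}
Let $J_1,J_2,\dots$ be the compact intervals in $(0,T)$ with rational endpoints. The sets in question are stable under countable unions. Hence one of them, say $O$, maximizes $\sum_k2^{-k}\PP(Z_s\in O\text{ for all }s\in J_k)$. If $O'$ is another one, then the open sets of times spent in $O$ and in $O\cup O'$ a.s.\ contain the same $J_k$. Thus $O'\subset_qO$.
\end{proof}

\subsection{The solution operator of the obstacle problem}

Throughout the paper we assume that
\begin{equation}\label{eq:ass}
\psi\in L^2(Q)\text{ is quasi-continuous and }\psi\le Gu_0\text{ a.e.\ for some }u_0\in\VV^\star.
\end{equation}
The second condition says that an admissible state exists. Continuous functions are quasi-continuous. By Lemma~\ref{lem:qc} and a cut-off, so are functions in $L^2(0,T;H^1(\Omega))$ with $\partial_t\psi\in\VV^\star$. Nonzero initial values can be absorbed into $\psi$ by subtracting their caloric extension.

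Let $\beta\colon\R\to[0,\infty)$ be convex and $1$-Lipschitz with $\{\beta=0\}=(-\infty,0]$. Let $y_n=S_n(u)\in\VV$ solve
\begin{equation}\label{eq:penalty}
\HH y_n=u+n\beta(\psi-y_n),\qquad y_n(0)=0.
\end{equation}
The following facts are standard consequences of the energy estimate and the comparison principle. The maps $S_n\colon\VV^\star\to\VV$ are $1$-Lipschitz. They map bounded sets into bounded subsets of $\VV\cap L^\infty(0,T;L^2(\Omega))$, uniformly in $n$. The sequence $S_n(u)$ increases to a limit $S(u)\ge\psi$.

This limit is the usual solution of \eqref{eq:obstacle}, namely the minimal weak solution of the variational inequality \cite{MP}. The proof of Lemma~\ref{lem:state} below confirms that it does not depend on $\beta$.

\subsection{Generalized differentials}

Let $U$ be a separable Banach space which is continuously and densely embedded in $\VV^\star$, and let $Y$ be $\VV$ or $L^2(Q)$. We denote by $D_S$ the set of points at which $S\colon U\to Y$ is G\^ateaux differentiable. A Lipschitz map from a separable Banach space to a Hilbert space is G\^ateaux differentiable on a dense set \cite[Theorem~6.42]{BL}, so $D_S$ is dense in $U$. The next definition is that of \cite[Definition~2.10]{RW}.

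\begin{definition}
An operator $L\in\mathcal L(U,Y)$ belongs to $\partial_B^{sw}S(u)$ if there are $u_n\in D_S$ with $u_n\to u$ in $U$ and $S'(u_n)h\rightharpoonup Lh$ in $Y$ for all $h\in U$. The second superscript is changed to $s$ if $S'(u_n)h\to Lh$ is required. The first superscript is changed to $w$ if only $u_n\rightharpoonup u$ and $S(u_n)\rightharpoonup S(u)$ are required.
\end{definition}

Operators on $\VV^\star$ are identified with their restrictions to $U$.

\section{Parabolic capacitary measures}\label{sec:measures}

This section does not involve the obstacle problem. For a Borel set $O\subset Q$, we put
\[
\tau_O:=\inf\{s\ge0\mid Z_s\notin O\},\qquad L_Of(z):=\E_z\int_0^{\tau_O}f(Z_s)\dd s .
\]
If $O$ is open, $L_Of$ is the Green potential of $f$ in $O$, extended by zero. In other words, it solves $\HH v=f$ in $O$ with homogeneous Dirichlet conditions. We are going to determine the closure of this family of operators.

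\begin{definition}
The set $\MM$ of \emph{parabolic capacitary measures} consists of all countable sums of finite Borel measures on $Q$ which vanish on polar sets.
\end{definition}

\begin{lemma}\label{lem:density_form}
A measure $\mu$ belongs to $\MM$ if and only if $\mu=\rho\lambda$, where $G\lambda$ is bounded and $\rho\colon Q\to[0,\infty]$ is Borel.
\end{lemma}
\begin{proof}
Sufficiency follows from Lemma~\ref{lem:known}(i). Conversely, let $\mu\in\MM$ be finite and carried by a compact set $C$. The measures $\lambda\ge0$ on $C$ with $G\lambda\le1$ form a convex set $\mathcal N$. It is weak-$\star$ compact, because $G$ is lower semicontinuous and $\int_QG(z,\cdot)\dd z$ is bounded away from zero on $C$. By the Glicksberg--K\"onig--Seever theorem \cite[Theorem~9.4.4]{Ru}, $\mu$ is the sum of a measure which is absolutely continuous with respect to some $\lambda\in\mathcal N$ and a measure carried by an $F_\sigma$-set which is null for all of $\mathcal N$. That set is polar by Lemma~\ref{lem:known}(ii), so the second part vanishes. A general $\mu\in\MM$ is therefore a sum $\sum_k\rho_k\lambda_k$ with $G\lambda_k\le1$, and we take $\lambda=\sum_k2^{-k}\lambda_k$.
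\end{proof}

For $\mu=\rho\lambda$ we set $\kappa^\mu:=\rho(Z)\,\kappa^\lambda$. This does not depend on the representation, as one sees by expressing two representations in terms of $\lambda+\lambda'$. Additivity, \eqref{eq:revuz} and \eqref{eq:null} carry over to $\kappa^\mu$. With $\kappa^{\lambda,c}$ denoting the diffuse part of $\kappa^\lambda$, we define
\begin{equation}\label{eq:Mmu}
M^\mu_s:=1_{\{s<\zeta\}}\exp\Bigl(-\int_0^s\rho(Z_r)\,\kappa^{\lambda,c}(\mathrm dr)\Bigr)\prod_{0<r\le s}\frac1{1+\kappa^\mu(\{r\})}
\end{equation}
and
\[
L_\mu f(z):=\E_z\int_0^TM_s^\mu f(Z_s)\dd s,\qquad \RR:=\{L_\mu\mid\mu\in\MM\}.
\]
The process $M^\mu$ is positive exactly as long as $s<\zeta$ and $\kappa_s^\mu<\infty$. On this interval it is the unique solution of
\begin{equation}\label{eq:ode}
\mathrm dM_s=-M_s\,\kappa^\mu(\mathrm ds),\qquad M_0=1.
\end{equation}
If $\rho_k\uparrow\rho$, then $M^{\rho_k\lambda}\downarrow M^{\rho\lambda}$. Hence every $L_\mu$ is a monotone limit of operators whose measures have bounded potentials. For those, $L_\mu$ solves \eqref{eq:relaxed} in the literal sense.

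\begin{lemma}\label{lem:FK}
Let $G\mu$ and $f$ be bounded. Then $v=L_\mu f$ is the unique $v\in\mathcal P$ with $\HH v+\hat v\mu=f$.
\end{lemma}
\begin{proof}
Write $M=M^\mu$ and $v=L_\mu f$. By \eqref{eq:ode}, for $t<\zeta$,
\[
1-M_t=\int_{(0,t]}\frac{M_t}{M_{s-}}\,\kappa^\mu(\mathrm ds)=\int_{(0,t]}\frac{M_{t-s}\circ\theta_s}{1+j_\mu(Z_s)}\,\kappa^\mu(\mathrm ds).
\]
We multiply by $f(Z_t)$ and integrate. The strong Markov property and \eqref{eq:revuz} give $Gf-v=G\bigl(\frac v{1+j_\mu}\mu\bigr)$. Thus $v\in\mathcal P$ and $\hat v=v-\frac{vj_\mu}{1+j_\mu}=\frac v{1+j_\mu}$, so $v$ is a solution.

Conversely, let $v\in\mathcal P$ be a solution and $V:=v(Z)$. Then $\mathrm dV=-f(Z)\dd s+V_-\dd\kappa^\mu+\mathrm dN$ with a martingale $N$. The product rule $\mathrm d(MV)=M\dd V+V_-\dd M$ and \eqref{eq:ode} yield $\mathrm d(MV)=-Mf(Z)\dd s+M\dd N$. Taking expectations shows $v=L_\mu f$.
\end{proof}

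In particular, for a density $a\in L^\infty(Q)$ with $a\ge0$, the operator $L_a$ is the usual solution operator of $\HH v+av=f$.

\begin{definition}
A \emph{survival process} is an adapted, right-continuous, nonincreasing process $M$ with values in $[0,1]$ and $M_s=0$ for $s\ge\zeta$. It is \emph{multiplicative} if
\[
M_{r+s}=M_r\cdot(M_s\circ\theta_r)\qquad\PP\otimes\mathrm dr\otimes\mathrm ds\text{-a.e.}
\]
We put $L_Mf(z):=\E_z\int_0^TM_sf(Z_s)\dd s$.
\end{definition}

The process $1_{[0,\tau_O)}$ is a multiplicative survival process. So is the right-continuous modification of $M^\mu$, which differs from \eqref{eq:Mmu} at no more than one time and is used from now on. Since $|L_Mf|\le G|f|$, the operators $L_M$ are uniformly bounded on $L^2(Q)$.

\begin{lemma}\label{lem:compact}
Let $M^n$ be multiplicative survival processes which converge weakly-$\star$ in $L^\infty(\PP\otimes\mathrm ds)$. Then the limit has a version $M$ which is a multiplicative survival process, and $L_{M^n}f\to L_Mf$ in $L^2(Q)$ for all $f\in L^2(Q)$.
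\end{lemma}
\begin{proof}
By Mazur's lemma, convex combinations of the $M^n$ converge a.e. Hence the limit has a version $M$ which is a survival process. Let $\Phi$ be a measurable process with $|\Phi|\le1$, not necessarily adapted. We claim that
\begin{equation}\label{eq:strong}
h_n(z):=\E_z\int_0^T\Phi_sM^n_s\dd s\quad\text{converges in $L^1(Q)$ to}\quad h(z):=\E_z\int_0^T\Phi_sM_s\dd s .
\end{equation}
Weak convergence is clear, so it suffices to show that $\{h_n\}$ is a Cauchy sequence. Put $M^n_{r,s}:=1$ for $s\le r$ and $M^n_{r,s}:=1_{\{r<\zeta\}}M^n_{s-r}\circ\theta_r$ for $s>r$. Multiplicativity gives $M^n_s\le M^n_{r,s}$ a.e., and \eqref{eq:shift} gives $\E\int_0^T(M^n_{r,s}-M^n_s)\dd s\le r|Q|$. Therefore
\[
h_n^\varepsilon(z):=\frac1\varepsilon\int_0^\varepsilon\E_z\int_0^T\Phi_sM^n_{r,s}\dd s\dd r
\qquad\text{satisfies}\qquad\|h_n^\varepsilon-h_n\|_{L^1(Q)}\le\varepsilon|Q| .
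\]
For fixed $z$, the image of $1_{\{r<\zeta\}}\PP_z\otimes\mathrm dr$ under $(\omega,r)\mapsto\theta_r\omega$ is $\int_QG(z,z')\PP_{z'}\dd z'$. This measure is finite and absolutely continuous with respect to $\PP$. So, up to a term independent of $n$, $h_n^\varepsilon(z)$ is the pairing of $M^n$ with a fixed element of $L^1(\PP\otimes\mathrm ds)$. Thus $h^\varepsilon_n$ converges pointwise and boundedly as $n\to\infty$, and \eqref{eq:strong} follows.

The choice $\Phi_s=f(Z_s)$ gives $L_{M^n}f\to L_Mf$ in $L^2(Q)$ for bounded $f$, and by density for all $f\in L^2(Q)$.

Let $\Xi$ be bounded and progressively measurable. By the Markov property,
\[
\E\iint\Xi_r\,(\Phi_s\circ\theta_r)\,M^n_{r+s}\dd s\dd r=\E\int\Xi_r\,M^n_r\,h_n(Z_r)\dd r .
\]
By \eqref{eq:strong} and \eqref{eq:shift}, $h_n(Z)\to h(Z)$ in $L^1(\PP\otimes\mathrm dr)$. We pass to the limit and use the Markov property again to find
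\[
\E\iint\Xi_r\,(\Phi_s\circ\theta_r)\,\bigl(M_{r+s}-M_r\cdot(M_s\circ\theta_r)\bigr)\dd s\dd r=0 .
\]
The functions $\Xi_r(\Phi_s\circ\theta_r)$ are stable under products and generate the $\sigma$-algebra in the variables $(\omega,r,s)$. Hence $M$ is multiplicative.
\end{proof}

Next we show that $M$ is determined by its \emph{torsion function} $L_M1$. Consider the convex set
\[
\KK:=\{v\in L^2(Q)\mid 0\le v\le G1,\ \HH v\le1\}.
\]
For $v\in\KK$, let $\lambda_v:=1-\HH v$. Lemma~\ref{lem:known}(i), applied to $G1-v$, shows that $v$ has the representative $G1-G\lambda_v\in\mathcal P$, which we always use. The process $V:=v(Z)$ satisfies
\begin{equation}\label{eq:V}
V_s=V_0-s\wedge\zeta+\kappa_s^{\lambda_v}+N_s
\end{equation}
with a martingale $N$. After a change on a polar set, $0\le\hat v\le v$. We define
\[
O_v:=\{\hat v>0\},\qquad\mu_v:=\frac{\lambda_v}{\hat v},\qquad\mu_{v,k}:=\frac{\lambda_v}{\hat v+1/k}.
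\]
Since $V$ only jumps upwards, $s\mapsto\hat v(Z_s)=V_{s-}$ is lower semicontinuous, where $V_{0-}:=V_0$. Consequently,
\begin{equation}\label{eq:locfin}
O_v\text{ is quasi-open, and $\kappa^{\mu_v}$ is a.s.\ locally finite on }\{s\mid Z_s\in O_v\}.
\end{equation}

\begin{lemma}\label{lem:torsion}
\begin{enumerate}
\item For $v\in\KK$ we have $v\le L_{\mu_{v,k}}1\le v+1/k$ and $L_{\mu_v}1=v$.
\item Let $M$ be a multiplicative survival process and $v:=L_M1$. Then $v\in\KK$ and $M=M^{\mu_v}$ a.s. Moreover, a.s.,
\begin{equation}\label{eq:alive}
M_s>0\quad\Longrightarrow\quad Z_s\in O_v .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $M=M^{\mu_{v,k}}$. By \eqref{eq:V} and \eqref{eq:ode}, we have on $(0,\zeta)$
\[
\mathrm d(MV)=-M\dd s+M\dd N+M\Bigl(1-\frac{V_-}{V_-+1/k}\Bigr)\mathrm d\kappa^{\lambda_v}=-M\dd s+M\dd N-\frac1k\dd M .
\]
Since $V_{\zeta-}=0$, this gives $L_{\mu_{v,k}}1(z)-v(z)=\frac1k\E_z[1-M_{\zeta-}]\in[0,\frac1k]$. Now let $k\to\infty$.

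(ii) Let $e:=G1-v$, so that $0\le e\le G1$. For a.e.\ $(z,r)$,
\[
P_re(z)=\E_z\int_{r\wedge\zeta}^\zeta(1-M_{s-r}\circ\theta_r)\dd s\le\E_z\int_0^\zeta(1-M_s)\dd s=e(z).
\]
As $(e-P_re)/r\to\HH e$ in distributions, we get $\HH e\ge0$, i.e., $v\in\KK$.

The Markov property and multiplicativity give
\begin{equation}\label{eq:MV}
M_rV_r=\E\Bigl[\int_r^TM_s\dd s\Bigm|\FF_r\Bigr]
\end{equation}
for a.e.\ $r$, and by right-continuity for all $r\ge0$. Thus $MV$ is a nonnegative supermartingale. It vanishes from the first time $R'$ at which $MV$ or its left limit is zero. By \eqref{eq:MV} and optional sampling, $M$ vanishes from $R'$ on as well. Hence $V_s>0$ and $V_{s-}>0$ for all $s<R:=\inf\{s\mid M_s=0\}$. This proves \eqref{eq:alive}.

By \eqref{eq:MV}, $MV+\int_0^\cdot M\dd s$ is a martingale. The product rule and \eqref{eq:V} show that $\int_{(0,\cdot]}(M\dd\kappa^{\lambda_v}+V_-\dd M)$ is a martingale too. It is therefore continuous, and it has finite variation, so it vanishes. Division by $V_-$ yields $\mathrm dM=-M\dd\kappa^{\mu_v}$ on $(0,R)$. For $r=0$, \eqref{eq:MV} reads $M_0V_0=V_0$, so $M_0=1$ if $R>0$. Hence $M=M^{\mu_v}$ on $[0,R)$, and $M\le M^{\mu_v}$ everywhere. By (i), both processes have the same torsion function. So they coincide.
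\end{proof}

Thus $\RR$ is the set of all $L_M$ with multiplicative $M$. In particular, it contains every $L_O$. Each $L\in\RR$ has exactly one multiplicative survival process, although different measures can give the same $L$.

\begin{definition}
A sequence $L_n\in\RR$ \emph{$\gamma$-converges} to $L\in\RR$ if $L_n1\to L1$ in $L^2(Q)$.
\end{definition}

We write $\check f(t,x):=f(T-t,x)$ and $\check\KK:=\{\check v\mid v\in\KK\}$.

\begin{theorem}\label{thm:compact}
\begin{enumerate}
\item With $\gamma$-convergence, $\RR$ is a compact metric space, and $L\mapsto L1$ is a homeomorphism onto $\KK\subset L^2(Q)$. Moreover, $\gamma$-convergence is equivalent to weak-$\star$ convergence of the survival processes.
\item The operators $L_a$ with $0\le a\in L^\infty(Q)$ are dense in $\RR$.
\item Every $L\in\RR$ extends to an operator from $\VV^\star$ to $\VV$ of norm at most $1$. If $L_n$ $\gamma$-converges to $L$ and $f\in\VV^\star$, then $L_nf\to Lf$ weakly in $\VV$ and strongly in $L^2(Q)$.
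\item The map $L\mapsto L^\star1$ is a homeomorphism from $\RR$ onto $\check\KK$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By Lemma~\ref{lem:torsion}, $M\mapsto L_M1$ is a bijection from the multiplicative survival processes onto $\KK$. By Lemma~\ref{lem:compact}, its domain is weak-$\star$ compact and the map is continuous. So it is a homeomorphism.

(ii) Let $v\in\KK$, $e:=G\lambda_v$ and $g_n:=n(e-P_{1/n}e)\ge0$. Then $Gg_n=n\int_0^{1/n}P_re\dd r\uparrow e$. Hence $v_n:=G1-Gg_n$ belongs to $\KK$ and converges to $v$. The function $a_n:=g_n/(v_n+1/n)$ is bounded, and Lemma~\ref{lem:torsion}(i) gives $|L_{a_n}1-v_n|\le1/n$.

(iii) By (i) and Lemma~\ref{lem:compact}, $\gamma$-convergence implies $L_nf\to Lf$ in $L^2(Q)$ for $f\in L^2(Q)$. By (ii), the energy estimate $\|L_af\|_\VV\le\|f\|_{\VV^\star}$ therefore extends to all of $\RR$. The rest follows from the density of $L^2(Q)$ in $\VV^\star$.

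(iv) By (iii) and compactness, the topology of $\RR$ is the weak operator topology of $\mathcal L(\VV^\star,\VV)$, and $\RR$ is closed in it. Define $\check Lf:=(L^\star\check f)^\vee$. The map $L\mapsto\check L$ is an involution, it is continuous for this topology, and it sends $L_a$ to $L_{\check a}$. By (ii), it is a homeomorphism of $\RR$. Since $L^\star1=(\check L1)^\vee$, the claim follows from (i).
\end{proof}

We turn to the geometry of $\KK$. For $v\in\KK$, consider the linear space
\[
\mathcal T(v):=\{\delta\in L^2(Q)\mid v\pm\varepsilon\delta\in\KK\text{ for some }\varepsilon>0\}.
\]
The following dichotomy is the key to both main results.

\begin{lemma}\label{lem:dichotomy}
Let $v\in\KK$.
\begin{enumerate}
\item If $\lambda_v(O_v)=0$, then $L_{\mu_v}=L_{O_v}$ and $v$ is an extreme point of $\KK$.
\item If $\lambda_v(O_v)>0$, then $\mathcal T(v)$ has infinite dimension.
\end{enumerate}
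\end{lemma}
\begin{proof}
(i) The process $M^{\mu_v}$ equals $1$ before $\tau_{O_v}$ by \eqref{eq:null}, and it equals $0$ afterwards by \eqref{eq:alive}. Hence $L_{\mu_v}=L_{O_v}$. Suppose that $v=(v_1+v_2)/2$ with $v_i\in\KK$. Then $\lambda_{v_i}\le2\lambda_v$, and so $\mu_{v_i}\le\infty\cdot\lambda_v=\mu_v$. Lemma~\ref{lem:torsion}(i) yields $v_i\ge v$, which forces $v_1=v_2=v$.

(ii) Points are polar, so $\lambda_v$ has no atoms. Given $n$, we can thus choose disjoint Borel sets $B_1,\dots,B_n\subset O_v$ of positive $\lambda_v$-measure. For $c\in[0,1]^n$ we set
\[
\varphi_c:=1+\sum_{i=1}^nc_i1_{B_i},\qquad v_c:=L_{\varphi_c\mu_v}1\in\KK .
\]

We first show that $v_c-v\in\mathcal T(v)$. The functions $v_{c,k}:=L_{\varphi_c\mu_{v,k}}1$ decrease to $v_c$. By Lemma~\ref{lem:torsion}(i), $v_{c,k}\le v+1/k$, and \eqref{eq:hat} gives $\hat v_{c,k}\le\hat v+1/k$ q.e. Lemma~\ref{lem:FK} now yields
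\[
1-\HH v_{c,k}=\varphi_c\,\frac{\hat v_{c,k}}{\hat v+1/k}\,\lambda_v\le2\lambda_v .
\]
In the limit, $v_c\le v$ and $\lambda_{v_c}\le2\lambda_v$. Therefore $2v-v_c=G1-G(2\lambda_v-\lambda_{v_c})$ is nonnegative and belongs to $\KK$. This means $v\pm(v_c-v)\in\KK$.

The map $c\mapsto v_c\in L^2(Q)$ is continuous by dominated convergence. Indeed, the expression \eqref{eq:Mmu} for the measure $\varphi_c\mu_v$ is continuous in $c$ if $\kappa_s^{\mu_v}<\infty$, and it vanishes for all $c$ otherwise.

The map is also injective. If $v_c=v_{c'}$, the two survival processes agree by Lemma~\ref{lem:torsion}(ii). By \eqref{eq:ode}, the measures $\varphi_c(Z)\kappa^{\mu_v}$ and $\varphi_{c'}(Z)\kappa^{\mu_v}$ agree on every interval $(0,s)$ on which $\kappa^{\mu_v}$ is finite. By shifting and \eqref{eq:locfin}, they agree and are locally finite on $\{s\mid Z_s\in O_v\}$. Now \eqref{eq:null} gives $\varphi_c=\varphi_{c'}$ $\lambda_v$-a.e.\ on $O_v$, i.e., $c=c'$.

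So $[0,1]^n$ admits a continuous injection into $\mathcal T(v)$. By invariance of domain, $\dim\mathcal T(v)\ge n$.
\end{proof}

Recall that a convex set $\mathcal C\subset\KK$ is a \emph{face} if $v\in\mathcal C$ and $v\pm\delta\in\KK$ imply $v\pm\delta\in\mathcal C$.

\begin{corollary}\label{cor:faces}
Every closed face of $\KK$ or of $\check\KK$ is the closure of the set of its extreme points.
\end{corollary}
\begin{proof}
By reflection, it suffices to treat a closed face $\mathcal C$ of $\KK$. We argue as in \cite{L}. Let $v_0\in\mathcal C$ and $h_1,\dots,h_n\in L^2(Q)$. The set
\[
\mathcal C':=\{v\in\mathcal C\mid(h_i,v-v_0)_{L^2}=0\text{ for all }i\}
\]
is nonempty, convex and compact, so it has an extreme point $v$. If $\mathcal T(v)$ had infinite dimension, there would be $\delta\ne0$ orthogonal to all $h_i$ with $v\pm\delta\in\KK$. Then $v\pm\delta\in\mathcal C'$, a contradiction. By Lemma~\ref{lem:dichotomy}, $v$ is extreme in $\KK$. Hence the extreme points are weakly dense in $\mathcal C$. On the compact set $\KK$, the weak and the strong topology agree.
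\end{proof}

\begin{theorem}\label{thm:density}
For every sequence of Borel sets $O_n\subset Q$, a subsequence of $\{L_{O_n}\}$ $\gamma$-converges to $L_\mu$ for some $\mu\in\MM$. Conversely, for every $\mu\in\MM$ there are sets $C_n\subset Q$, each a finite union of compact boxes, such that $L_{Q\setminus C_n}$ $\gamma$-converges to $L_\mu$.
\end{theorem}
\begin{proof}
The first claim is contained in Theorem~\ref{thm:compact}. By Corollary~\ref{cor:faces} for the face $\KK$ and by Lemma~\ref{lem:dichotomy}, the operators $L_O$ with Borel sets $O$ are dense in $\RR$. For such $O$, there are compact sets $C_k\subset Q\setminus O$ with $\tau_{Q\setminus C_k}\downarrow\tau_O$ a.s., see \cite[Section~I.10]{BG}. For a compact set $C\subset Q$, let $C^k$ be the union of the closed dyadic boxes of generation $k$ which meet $C$. Then $C^k\subset Q$ for large $k$, and $\tau_{Q\setminus C^k}\uparrow\tau_{Q\setminus C}$ because paths are continuous. In both steps the torsion functions converge by dominated convergence.
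\end{proof}

\section{Differentiability of the solution operator}\label{sec:diff}

We return to \eqref{eq:obstacle}. The first lemma is a version of the classical link with optimal stopping \cite{BeLi}. We include the argument since our data are irregular.

\begin{lemma}\label{lem:state}
Let $u\in\VV^\star$, $y=S(u)$ and $\xi=\HH y-u$. Then $\xi$ is a Radon measure in $\MM$, the representative $y=Gu+G\xi$ is quasi-continuous, and $\kappa^\xi$ has no atoms. The process $G\xi(Z_s)+\kappa_s^\xi$ is a martingale with integrable supremum.
\end{lemma}
\begin{proof}
Put $g:=\psi-Gu$. By \eqref{eq:ass} and Lemma~\ref{lem:qc}, the process $g^+(Z)$ is continuous on $[0,T]$ and has a square integrable supremum. Let $\Sigma$ be its Snell envelope, i.e., the smallest right-continuous supermartingale above it. The Snell envelope of such a process has a continuous compensator \cite[Theorem~D.13]{KS}. So $\Sigma$ is continuous. It vanishes from $\zeta$ on, and $\sup_s\Sigma_s$ is square integrable by Doob's inequality.

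By \eqref{eq:penalty}, $e:=y-Gu$ satisfies $e\ge g^+$ a.e.\ and $\HH e=\xi\ge0$. Its supercaloric representative therefore satisfies $e(Z)\ge\Sigma$. For the converse, write $n\beta(\psi-y_n)=a_n(\psi-y_n)$ with $0\le a_n\le n$. Then
\begin{equation}\label{eq:yn}
y_n=L_{a_n}(u+a_n\psi),\qquad y_n-Gu=L_{a_n}(a_ng).
\end{equation}
Thus $(y_n-Gu)(Z_r)$ is the conditional expectation of the reward $g(Z)$ when one stops at rate $a_n(Z)$ after time $r$. It is at most $\Sigma_r$. Letting $n\to\infty$, we find $e(Z)=\Sigma$.

Lemma~\ref{lem:known}(i) gives $e=G\xi$ and $\xi\in\MM$. By additivity and \eqref{eq:revuz}, $\kappa^\xi$ is the compensator of $\Sigma$.
\end{proof}

We define the \emph{inactive set} $I(u):=\{y>\psi\}$, which is quasi-open, and the \emph{active set} $A(u):=Q\setminus I(u)$. The \emph{strictly active set} $A_s(u)$ is the quasi-support of $\xi$. In analogy with \cite[Lemma~5.2]{RW}, we say that $\mu=+\infty$ on $A_s(u)$ if the torsion function $v=L_\mu1$ satisfies $\hat v=0$ q.e.\ on $A_s(u)$. By Lemma~\ref{lem:support} and \eqref{eq:locfin}, this is equivalent to $\xi(O_v)=0$. We abbreviate
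\[
\RR(u):=\{L_\mu\mid\mu\in\MM,\ \mu(I(u))=0\text{ and }\mu=+\infty\text{ on }A_s(u)\}.
\]
This set can be described by the single scalar function
\[
F\colon\VV^\star\to\R,\qquad F(u):=\int_QS(u)\dd z .
\]

\begin{lemma}\label{lem:subdiff}
The function $F$ is convex, and $\partial F(u)$ is a nonempty closed face of $\check\KK$ for every $u\in\VV^\star$. Let $\mu\in\MM$, $L=L_\mu$ and $M=M^\mu$. With $M_{0-}:=1$, let $\pi:=-\mathrm dM$ be the associated random probability measure on $[0,\zeta]$. Then the following are equivalent.
\begin{enumerate}
\item $L^\star1\in\partial F(u)$.
\item Almost surely, $\pi(\{s\mid Z_s\in I(u)\})=0$ and $\int M\dd\kappa^\xi=0$.
\item $S(u+h)\ge S(u)+Lh$ a.e.\ for all $h\in\VV^\star$.
\item $\mu(I(u))=0$ and $\mu=+\infty$ on $A_s(u)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: a duality identity.} Integration against $\pi$ is an average over the stopping times $\inf\{s\mid M_s\le\alpha\}$, $\alpha\in(0,1)$. Optional sampling therefore gives, for a.e.\ $z$,
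\begin{align}
Gu(z)&=\E_z\int Gu(Z)\dd\pi+Lu(z),\label{eq:dynkin}\\
G\xi(z)&=\E_z\int G\xi(Z)\dd\pi+\E_z\int M\dd\kappa^\xi .\notag
\end{align}
Here \eqref{eq:dynkin} is first obtained for bounded $u$. It extends to $\VV^\star$ by Lemma~\ref{lem:qc} and Theorem~\ref{thm:compact}(iii). Adding the two lines, we get
\begin{equation}\label{eq:gap}
y(z)-Lu(z)-\E_z\int\psi(Z)\dd\pi=\E_z\Bigl[\int(y-\psi)(Z)\dd\pi+\int M\dd\kappa^\xi\Bigr]\in[0,\infty].
\end{equation}

\emph{Step 2: the conjugate of $F$.} By Theorem~\ref{thm:compact}(iv), we can define
\[
\Psi\colon\check\KK\to[-\infty,\infty),\qquad\Psi(L^\star1):=\E\int\psi(Z)\dd\pi .
\]
Let $w=L^\star1$. For $\phi\in C_c^\infty(Q)$, integrating \eqref{eq:dynkin} with $u=\HH\phi$ gives $\E\int\phi(Z)\dd\pi=\int_Q(\phi-w\,\HH\phi)\dd z$. So the distribution of the stopping position in $Q$ is the measure $1-\HH^\star w$. Hence $\Psi(w)=\int\psi\dd(1-\HH^\star w)$, and $\Psi$ is affine.

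Moreover, $\Psi$ is upper semicontinuous. Indeed, let $w_n\to w$ and $\Psi(w_n)\ge c$. By Theorem~\ref{thm:compact} and Mazur's lemma, convex combinations of the associated survival processes converge a.e.\ to $M$. The corresponding measures a.s.\ converge weakly to $\pi$ on $[0,T]$. By \eqref{eq:ass} and Lemma~\ref{lem:qc}, $s\mapsto\psi(Z_s)$ is upper semicontinuous on $[0,T]$ and has an integrable upper bound. Fatou's lemma gives $\Psi(w)\ge c$.

Integration of \eqref{eq:gap} shows $F(u)\ge\dual uw+\Psi(w)$ for all $w\in\check\KK$. For $w_n=L_{a_n}^\star1$ we have $1-\HH^\star w_n=a_nw_n$, so \eqref{eq:yn} gives $\dual u{w_n}+\Psi(w_n)=\int_Qy_n\dd z\to F(u)$. Thus
\begin{equation}\label{eq:dual}
F(u)=\max_{w\in\check\KK}\bigl(\dual uw+\Psi(w)\bigr).
\end{equation}
The function $-\Psi$, extended by $+\infty$, is proper, convex and lower semicontinuous on $\VV$, and $F$ is its conjugate. Hence $\partial F(u)$ is the set of maximizers in \eqref{eq:dual}. As $\Psi$ is affine, this set is a closed face.

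\emph{Step 3: (i)--(iii) are equivalent.} By Step~2, (i) holds if and only if the right-hand side of \eqref{eq:gap} vanishes a.e., and this is (ii). In that case $\E_z\int\psi(Z)\dd\pi=y(z)-Lu(z)$. Inserting this into \eqref{eq:gap} for the control $u+h$ gives (iii). Integrating (iii) gives (i).

\emph{Step 4: (ii) and (iv) are equivalent.} Write $I=I(u)$ and $J:=\{s\mid Z_s\in I\}$, which is open in $[0,\zeta)$. If $\mu(I)=0$, then $\kappa^\mu(J)=0$ by \eqref{eq:null}. So $M$ is constant on each component of $J$, with value $1$ on a component containing $0$. Hence $\pi(J)=0$. Conversely, $\pi(J)=0$ implies $M=1$ on $[0,\tau_I)$, and so $\kappa^\mu((0,\tau_I))=0$. By shifting, $\kappa^\mu(J)=0$, i.e., $\mu(I)=0$.

Now let $v=L1$. If $\xi(O_v)=0$, then $\int M\dd\kappa^\xi=0$ by \eqref{eq:alive} and \eqref{eq:null}. Conversely, suppose $\int M\dd\kappa^\xi=0$. By shifting, $\kappa^\xi$ vanishes on $\{s>r\mid M_{s-r}\circ\theta_r>0\}$ for every rational $r<\zeta$. Since $M=M^{\mu_v}$, these sets cover $\{s>0\mid Z_s\in O_v\}$ by \eqref{eq:locfin}. Hence $\xi(O_v)=0$.
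\end{proof}

\begin{corollary}\label{cor:closed}
The map $L\mapsto L^\star1$ is a homeomorphism from $\RR(u)$ onto $\partial F(u)$. Suppose that $L_n\in\RR(u_n)$ $\gamma$-converges to $L$, and that $u_n\to u$ strongly in $\VV^\star$ or weakly in $L^2(Q)$. Then $L\in\RR(u)$.
\end{corollary}
\begin{proof}
The first claim follows from Lemma~\ref{lem:subdiff} and Theorem~\ref{thm:compact}(iv). For the second, $w_n:=L_n^\star1$ converges to $w:=L^\star1$ weakly in $\VV$ and strongly in $L^2(Q)$. In both cases, $\dual{u_n}{w_n}\to\dual uw$. Since $w_n$ is a maximizer in \eqref{eq:dual} for $u_n$ and $\Psi$ is upper semicontinuous, $w$ is a maximizer for $u$.
\end{proof}

We can now describe the derivatives of $S$. For time-independent obstacles, the existence of the directional derivative is due to \cite{C}.

\begin{theorem}\label{thm:gateaux}
Let $u,h\in U$. As $t\downarrow0$, the quotients $(S(u+th)-S(u))/t$ converge in $L^2(Q)$. The limit is the greatest element of $\{Lh\mid L\in\RR(u)\}$ in the pointwise a.e.\ order. Moreover, the following are equivalent.
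\begin{enumerate}
\item $S\colon U\to L^2(Q)$ is G\^ateaux differentiable at $u$.
\item $\RR(u)$ is a singleton.
\item $A(u)=_qA_s(u)$.
\end{enumerate}
In this case, $\RR(u)=\{S'(u)\}=\{L_{I(u)}\}$.
\end{theorem}
\begin{proof}
Let $t_n\downarrow0$ and $L_n\in\RR(u+t_nh)$. Along a subsequence, $L_n$ $\gamma$-converges to some $L_0\in\RR(u)$. Lemma~\ref{lem:subdiff}(iii), applied at $u$ and at $u+t_nh$, gives
\[
Lh\le\frac{S(u+t_nh)-S(u)}{t_n}\le L_nh\qquad\text{for all }L\in\RR(u).
\]
Hence the quotients converge to $L_0h$, and $L_0h$ is the greatest element. In particular, the limit does not depend on the subsequence. It is linear in $h$ if and only if all elements of $\RR(u)$ agree on the dense subspace $U$. So (i) and (ii) are equivalent.

Write $I=I(u)$ and $O=Q\setminus A_s(u)$. Let $M$ be the survival process of any $L\in\RR(u)$. By Lemma~\ref{lem:subdiff}(ii), we have $M=1$ on $[0,\tau_I)$, and $\kappa^\xi$ vanishes there. Shifting gives $\xi(I)=0$, i.e., $I\subset_qO$. It follows that both $1_{[0,\tau_I)}$ and $1_{[0,\tau_O)}$ satisfy Lemma~\ref{lem:subdiff}(ii). Thus $L_I,L_O\in\RR(u)$.

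If (ii) holds, then $\tau_I=\tau_O$ a.s. Both sets are quasi-open, so shifting gives $I=_qO$, which is (iii). If (iii) holds and $v=L1$, then $O_v\subset_qI$. By \eqref{eq:alive}, $M$ vanishes from $\tau_I$ on. Hence $L=L_I$, and (ii) holds.
\end{proof}

\section{The generalized derivatives}\label{sec:main}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:ass}. Let $U$ be a separable Banach space which is continuously and densely embedded in $\VV^\star$, and let $Y$ be $\VV$ or $L^2(Q)$. Then, for $S\colon U\to Y$ and every $u\in U$,
\[
\partial_B^{sw}S(u)=\{L_\mu\mid\mu\in\MM,\ \mu(I(u))=0\text{ and }\mu=+\infty\text{ on }A_s(u)\}.
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:gateaux}, $S'(\tilde u)\in\RR(\tilde u)$ for all $\tilde u\in D_S$. Since $\RR$ is compact and $U$ is dense in $\VV^\star$, a sequence in $\RR$ converges in the weak operator topology of $\mathcal L(U,Y)$ if and only if it $\gamma$-converges. Therefore
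\[
\partial_B^{sw}S(u)=\bigcap_{\varepsilon>0}\overline{\{S'(\tilde u)\mid\tilde u\in D_S,\ \|\tilde u-u\|_U<\varepsilon\}},
\]
with closures taken in $\RR$. In particular, this set is compact.

``$\subset$'': This follows from Corollary~\ref{cor:closed}.

``$\supset$'': The set $\mathcal B:=\{L^\star1\mid L\in\partial_B^{sw}S(u)\}$ is a compact subset of $\partial F(u)$. Fix $h\in U$. As $D_S$ is dense, there are $u_n\in D_S$ with $n(u_n-u)\to h$ in $U$. Along a subsequence, $w_n:=S'(u_n)^\star1\in\partial F(u_n)$ converges weakly in $\VV$ to some $w_h\in\mathcal B$. The monotonicity of $\partial F$ gives
\[
\dual h{w_h-w}=\lim_{n\to\infty}n\,\dual{u_n-u}{w_n-w}\ge0\qquad\text{for all }w\in\partial F(u).
\]
Thus $\mathcal B$ and $\partial F(u)$ have the same support function on $U$, and by density on $\VV^\star$. So $\partial F(u)$ is the closed convex hull of $\mathcal B$. By Milman's converse of the Krein--Milman theorem, $\mathcal B$ contains all extreme points of $\partial F(u)$.

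By Lemma~\ref{lem:subdiff}, $\partial F(u)$ is a closed face of $\check\KK$. By Corollary~\ref{cor:faces}, its extreme points are dense in it. Hence $\mathcal B=\partial F(u)$. Since $L\in\RR$ is determined by $L^\star1$, we conclude that $\partial_B^{sw}S(u)=\RR(u)$.
\end{proof}

\begin{corollary}
For $S\colon L^2(Q)\to L^2(Q)$ and every $u\in L^2(Q)$,
\[
\partial_B^{ss}S(u)=\partial_B^{sw}S(u)=\partial_B^{ws}S(u)=\partial_B^{ww}S(u)=\RR(u).
\]
\end{corollary}
\begin{proof}
Theorems~\ref{thm:main} and~\ref{thm:compact}(iii) give $\RR(u)\subset\partial_B^{ss}S(u)$. Corollary~\ref{cor:closed} gives $\partial_B^{ww}S(u)\subset\RR(u)$. The other two sets lie in between.
\end{proof}

Measures which are singular in time occur already for smooth data. Let $t_0\in(0,T)$, $\psi(t,x)=-(t-t_0)^2$ and $u=0$. Then $y=0$, $\xi=0$, $A(0)=_q\{t_0\}\times\Omega$ and $A_s(0)=_q\emptyset$. The admissible measures are $\mu=\delta_{t_0}\otimes q\dd x$ with Borel $q\colon\Omega\to[0,\infty]$. The random measure $\kappa^\mu$ is a single atom of size $q$ at the time at which the path crosses $\{t_0\}\times\Omega$. By \eqref{eq:Mmu} and Theorem~\ref{thm:main}, $\partial_B^{sw}S(0)$ consists exactly of the solution operators $h\mapsto v$ of
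\[
\HH v=h\quad\text{for }t\ne t_0,\qquad v(0)=0,\qquad v(t_0+)=\vartheta\,v(t_0-),
\]
where $\vartheta=1/(1+q)$ is an arbitrary measurable function with values in $[0,1]$. In this example the active set is empty at almost every time. So the generalized differential cannot be obtained by applying the elliptic result at almost every time.

\section{A stationarity system for optimal control}\label{sec:control}

Let $J\colon L^2(Q)\times L^2(Q)\to\R$ be continuously Fr\'echet differentiable, and let $\Uad\subset L^2(Q)$ be closed and convex with normal cone $\mathcal N_{\Uad}$. We take $U=L^2(Q)$ and consider the problem
\begin{equation}\label{eq:control}
\text{minimize}\quad J(S(u),u)\quad\text{subject to}\quad u\in\Uad .
\end{equation}
Optimality conditions for such problems are usually derived by penalization \cite{B,IK}. Our results identify the limit of the penalized adjoint equations. The elliptic counterpart is found in \cite[Section~7]{RW} and \cite{AW}.

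\begin{theorem}
Let $\bar u$ be a local minimizer of \eqref{eq:control} and $\bar y=S(\bar u)$. Then there is $\mu\in\MM$ with $\mu(I(\bar u))=0$ and $\mu=+\infty$ on $A_s(\bar u)$, i.e., with $L_\mu\in\partial_B^{sw}S(\bar u)$, such that
\begin{equation}\label{eq:stat}
0\in L_\mu^\star J_y(\bar y,\bar u)+J_u(\bar y,\bar u)+\mathcal N_{\Uad}(\bar u).
\end{equation}
\end{theorem}
\begin{proof}
Choose $\beta\in C^1(\R)$ in \eqref{eq:penalty}. Then $S_n$ is G\^ateaux differentiable with $S_n'(u)=L_b$, where $b=n\beta'(\psi-S_n(u))$. Since $\beta$ is convex, $\delta:=S_n(u+h)-S_n(u)$ satisfies $\HH\delta+b\delta\ge h$. Hence
\begin{equation}\label{eq:convex_n}
S_n(u+h)\ge S_n(u)+S_n'(u)h .
\end{equation}

Put $F_n(u):=\int_QS_n(u)\dd z$. By \eqref{eq:convex_n},
\[
|F_n(u)-F_n(\tilde u)|\le\max_{w\in\check\KK}|(u-\tilde u,w)_{L^2}| .
\]
As $\check\KK$ is compact in $L^2(Q)$, bounded subsets of $L^2(Q)$ are totally bounded for the seminorm on the right. So $F_n\to F$ uniformly on bounded sets. Since $S_n\le S$, this means that $S_n\to S$ in $L^1(Q)$, uniformly on bounded sets. The uniform bound in $\VV\cap L^\infty(0,T;L^2(\Omega))\subset L^{2+4/d}(Q)$ improves this to $L^2(Q)$.

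The function $J$ is Lipschitz near $(\bar y,\bar u)$. Thus $J(S_n(\cdot),\cdot)\to J(S(\cdot),\cdot)$ uniformly on a small closed ball around $\bar u$. We apply Ekeland's principle on the intersection of this ball with $\Uad$. This yields $u_n\in\Uad$ with $u_n\to\bar u$ and $\varepsilon_n\to0$ such that, with $L_n:=S_n'(u_n)$ and $y_n:=S_n(u_n)$,
\[
\bigl(L_n^\star J_y(y_n,u_n)+J_u(y_n,u_n),\,u-u_n\bigr)_{L^2}\ge-\varepsilon_n\|u-u_n\|_{L^2}\qquad\text{for all }u\in\Uad .
\]
We have $y_n\to\bar y$ in $L^2(Q)$. Along a subsequence, $L_n$ $\gamma$-converges to some $L_\mu$. Passing to the limit gives \eqref{eq:stat}. Passing to the limit in \eqref{eq:convex_n} at $u_n$ gives $S(\bar u+h)\ge S(\bar u)+L_\mu h$ for all $h\in L^2(Q)$, and by density for all $h\in\VV^\star$. Lemma~\ref{lem:subdiff} now provides the conditions on $\mu$.
\end{proof}

\section{Conclusion}

The closure of the Dirichlet problems for the heat equation on arbitrary subsets of a space-time cylinder consists of the problems \eqref{eq:relaxed}. It is parametrized by a compact convex set of torsion functions, and every closed face of this set has dense extreme points. The generalized differential of the parabolic obstacle problem corresponds to one such face, which is the same for all dense control spaces. For $S\colon L^2(Q)\to L^2(Q)$, this determines all four differentials of \cite{RW}. We have not determined the differentials that use strong convergence of the derivatives in $\VV$ or weak convergence of the controls in $\VV^\star$.

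\begin{thebibliography}{99}\small
\bibitem{AW} A.~Alphonse, G.~Wachsmuth, Subdifferentials and penalty approximations of the obstacle problem, arXiv:2412.13029.
\bibitem{B} V.~Barbu, \emph{Optimal Control of Variational Inequalities}, Pitman, 1984.
\bibitem{BaCh} J.~R.~Baxter, R.~V.~Chacon, Compactness of stopping times, \emph{Z.~Wahrsch.\ Verw.\ Gebiete} 40 (1977).
\bibitem{BDM} J.~R.~Baxter, G.~Dal Maso, U.~Mosco, Stopping times and $\Gamma$-convergence, \emph{Trans.\ Amer.\ Math.\ Soc.} 303 (1987).
\bibitem{BeLi} A.~Bensoussan, J.-L.~Lions, \emph{Applications of Variational Inequalities in Stochastic Control}, North-Holland, 1982.
\bibitem{BL} Y.~Benyamini, J.~Lindenstrauss, \emph{Geometric Nonlinear Functional Analysis}, Amer.\ Math.\ Soc., 2000.
\bibitem{BC} S.~Blomeyer, C.~Christof, Directional differentiability for the solution map of the bilateral parabolic obstacle problem, arXiv:2609.12979.
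\bibitem{BG} R.~M.~Blumenthal, R.~K.~Getoor, \emph{Markov Processes and Potential Theory}, Academic Press, 1968.
\bibitem{CJCD} C.~Calvo-Jurado, J.~Casado-D\'iaz, Homogenization of Dirichlet parabolic problems for coefficients and open sets simultaneously variable and applications to optimal design, \emph{J.~Comput.\ Appl.\ Math.} 192 (2006).
\bibitem{C} C.~Christof, Sensitivity analysis and optimal control of obstacle-type evolution variational inequalities, \emph{SIAM J.~Control Optim.} 57 (2019).
\bibitem{CCMW} C.~Christof, C.~Clason, C.~Meyer, S.~Walther, Optimal control of a non-smooth semilinear elliptic equation, \emph{Math.\ Control Relat.\ Fields} 8 (2018).
\bibitem{CW} C.~Christof, G.~Wachsmuth, Semismoothness for solution operators of obstacle-type variational inequalities with applications in optimal control, arXiv:2112.12018.
\bibitem{DMG} G.~Dal Maso, A.~Garroni, New results on the asymptotic behavior of Dirichlet problems in perforated domains, \emph{Math.\ Models Methods Appl.\ Sci.} 4 (1994).
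\bibitem{DMM} G.~Dal Maso, U.~Mosco, Wiener's criterion and $\Gamma$-convergence, \emph{Appl.\ Math.\ Optim.} 15 (1987).
\bibitem{D} J.~L.~Doob, \emph{Classical Potential Theory and Its Probabilistic Counterpart}, Springer, 1984.
\bibitem{GS} R.~K.~Getoor, M.~J.~Sharpe, Naturality, standardness, and weak duality for Markov processes, \emph{Z.~Wahrsch.\ Verw.\ Gebiete} 67 (1984).
\bibitem{IK} K.~Ito, K.~Kunisch, Optimal control of parabolic variational inequalities, \emph{J.~Math.\ Pures Appl.} 93 (2010).
\bibitem{KS} I.~Karatzas, S.~E.~Shreve, \emph{Methods of Mathematical Finance}, Springer, 1998.
\bibitem{L} J.~Lindenstrauss, A short proof of Liapounoff's convexity theorem, \emph{J.~Math.\ Mech.} 15 (1966).
\bibitem{LZ} T.~J.~Lyons, W.~Zheng, A crossing estimate for the canonical process on a Dirichlet space and a tightness result, \emph{Ast\'erisque} 157--158 (1988).
\bibitem{MP} F.~Mignot, J.-P.~Puel, In\'equations d'\'evolution paraboliques avec convexes d\'ependant du temps, \emph{Arch.\ Rational Mech.\ Anal.} 64 (1977).
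\bibitem{RU} A.-T.~Rauls, S.~Ulbrich, On the characterization of generalized derivatives for the solution operator of the bilateral obstacle problem, arXiv:2008.04358.
\bibitem{RW} A.-T.~Rauls, G.~Wachsmuth, Generalized derivatives for the solution operator of the obstacle problem, arXiv:1806.05052.
\bibitem{R} D.~Revuz, Mesures associ\'ees aux fonctionnelles additives de Markov~I, \emph{Trans.\ Amer.\ Math.\ Soc.} 148 (1970).
\bibitem{Ru} W.~Rudin, \emph{Function Theory in the Unit Ball of $\mathbb C^n$}, Springer, 1980.
\bibitem{St} K.-T.~Sturm, Measures charging no polar sets and additive functionals of Brownian motion, \emph{Forum Math.} 4 (1992).
\end{thebibliography}
\end{document}
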